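# The ε-cutset effect: a sharp threshold and a loop-by-loop error bound for belief propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bidyuk and Dechter computed the error of iterative belief propagation (IBP) on a single binary loop without evidence. They conjectured that on any Bayesian network IBP converges, and is nearly exact, once every node of a loop-cutset strongly favors one value. We bound the error by a sum over loops for arbitrary topology, finite domains and evidence, with zeros allowed in the tables. The bound and convergence hold below an explicit threshold that is optimal up to an absolute constant. We show that the conjecture needs a consistency condition, and prove it under that condition. When support is known only through prior marginals, the threshold can be doubly exponentially small in the number of nodes.

## 1 Introduction

This paper determines how strongly a loop-cutset must be supported for IBP to be reliable. Pearl's algorithm [12] is exact on singly connected networks, and remains exact when a loop-cutset is observed. Otherwise it may oscillate or converge to wrong marginals.

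Bidyuk and Dechter [1] considered a binary loop without evidence, with root prior $(\epsilon,1-\epsilon)$. Their main theorem gives the size of the error at the sink as

$$\epsilon(1-\epsilon)\,s\,\prod_v\bigl|P_v(0|0)-P_v(0|1)\bigr|.\tag{1}$$

Here $v$ runs over the intermediate nodes, and $s$ is the absolute mixed second difference of the sink's table. From (1) and experiments they proposed the *ε-cutset criterion*: on any network, IBP converges with small error if each loop-cutset node gets support $1-\epsilon$ for one value, from its prior or from a child, with $\epsilon$ small enough. They left open both the proof and the size of the threshold.

The later general conditions for convergence [8, 11, 14] and accuracy [7] rely on weak interactions. The condition of [11] that uses strong local evidence is limited to binary pairwise models with finite couplings, and does not bound the error. We make no assumption that interactions are weak, and prove the following.

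1. Below an explicit threshold, IBP converges geometrically. Its error is at most a sum over loops of products like (1), with or without evidence (section 4.2).
2. The ε-cutset criterion holds for any mixture of the two kinds of support, provided the supported values are jointly consistent with the evidence (section 4.3).
3. For binary networks without evidence, a loop sum bounds the error with no threshold, and equals (1) on a single loop (section 5).
4. The threshold and the order of the error in $\epsilon$ are optimal, and consistency cannot be dropped (section 6).

## 2 Background

DEFINITION **2.1 (networks).** A *network* is a directed acyclic graph $G$ on $n$ nodes. Each node $v$ has a finite domain, a table $P_v(x|a)$ indexed by assignments $a$ to its parents, and an evidence function $\ell_v$ with values in $[0,1]$. An assignment has *weight* $\prod_vP_v(x_v|x_{pa(v)})\ell_v(x_v)$. The *posterior* $\mu$ is the weight divided by its total $Z$.

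For an observed node $\ell_v$ is an indicator, and without evidence $\ell_v=1$. An observed leaf with a single parent sends a constant message. When such a leaf supplies support, we absorb its message, scaled to have maximum 1, into the parent's $\ell$.

DEFINITION **2.2 (cutsets and pieces).** A set $C$ is a *loop-cutset* if deleting all edges directed out of $C$ leaves a forest. The components of this forest are the *pieces*. A node of $C$ *touches* its own piece and the pieces of its children. Each $c\in C$ has a preferred value $*$, and *deviates* when it takes another value. A set deviates when all its members do. The *direct support* of $c$ is measured by

$$\epsilon_c=\max_a\sum_{x\ne *}P_c(x|a)\ell_c(x).$$

For a piece $T$, let $p_T$ be the sum of $\prod_{v\in T}P_v\ell_v$ over assignments to $T\setminus C$, with all cutset nodes set to $*$. Put $p=\min_Tp_T$. We also use three graph parameters:

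- $d$ is the largest number of children of a cutset node;
- $k$ is the maximum, over pieces $T$, of $|C\cap T|$ plus the number of edges from $C$ into $T$;
- $h$ is the largest number of nodes in a piece.

A small $\epsilon_c$ can come from a concentrated root prior, a concentrated table, or a supporting leaf. A node observed at $*$ has $\epsilon_c=0$. The product $\prod_Tp_T$ is the total weight of assignments without deviations, so $p>0$ says that the preferred values are consistent with the evidence. We assume that $G$ has a loop, and write $\Delta=(d+1)k$.

DEFINITION **2.3 (lassos).** The *factor graph* has vertices $v$ and $f_v$ for each node $v$, with $f_v$ joined to $v$ and to the parents of $v$. The edge $vf_v$ is *soft* if $v\notin C$. All other edges are *hard*. A *lasso at $X$* is a cycle of the factor graph together with a path, possibly trivial, that starts at $X$ and meets the cycle only at its end. For a lasso $L$:

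- $|L|$ is the length of its cycle;
- $C(L)$ is the set of cutset nodes that are vertices of $L$;
- $I(L)$ is the set of nodes whose soft edge lies in $L$.

Let $g(X)$ be the minimum of $|C(L)|$ over lassos at $X$, or $\infty$ if there are none. Every cycle meets $C$, so $g(X)\ge1$.

DEFINITION **2.4 (strength).** The *strength* of the table of $v$ is

$$\theta_v=\max_{a,a'}\sum_{x,x'}\bigl(P_v(x|a)P_v(x'|a')-P_v(x'|a)P_v(x|a')\bigr)_+\le1.$$

The sum is the total variation distance between two product distributions, so any two rows of $P_v$ are within distance $\theta_v$. For binary $v$, $\theta_v=\max_{a,a'}|P_v(0|a)-P_v(0|a')|$, as in (1).

## 3 Iterative Belief Propagation and Unfoldings

When $v$ is activated, it sends to each child $y$ and each parent $u$ the normalized messages

$$\pi_{v\to y}(x)\propto\ell_v(x)\prod_{y'\ne y}\lambda_{y'\to v}(x)\sum_aP_v(x|a)\prod_u\pi_{u\to v}(a_u),$$

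$$\lambda_{v\to u}(z)\propto\sum_x\ell_v(x)\prod_y\lambda_{y\to v}(x)\sum_{a:\,a_u=z}P_v(x|a)\prod_{u'\ne u}\pi_{u'\to v}(a_{u'}).$$

The belief $BEL^t(v)$ after iteration $t$ is the first expression with all children included. Each iteration activates every node once. We start with constant $\lambda$ messages and run the first iteration in topological order, so no initial $\pi$ messages are needed. Later iterations may use arbitrary orders.

IBP *converges* if all messages and beliefs do. In that case $\mathrm{err}(X)$ is the total variation distance between $BEL^\infty(X)$ and the posterior of $X$.

An *unfolding* of a network $H$ is a finite network $U$ with a map $\varphi:U\to H$. The map sends the parents of each $u$ bijectively to those of $\varphi(u)$, and the children of $u$ injectively to those of $\varphi(u)$. The *copy* $u$ inherits the table, evidence and cutset membership of $\varphi(u)$. It is *complete* if the map on its children is onto. Every network is an unfolding of itself.

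The first lemma is the usual computation tree [14, 16].

LEMMA **3.1.** *For each $X$ there are singly connected unfoldings $U_1\subseteq U_2\subseteq\cdots$ of $G$, rooted at a copy $o$ of $X$, such that $BEL^t(X)$ is the posterior of $o$ in $U_t$. All nodes of $U_t$ at distance less than $t$ from $o$ are complete.* □

LEMMA **3.2.** *In any unfolding of $G$, the copies of $C$ form a loop-cutset. Its parameters $d,k,h$ are no larger, and its parameter $p$ is no smaller, than those of $G$.* □

In particular, if $p>0$ then every unfolding has $Z>0$, and IBP is well defined. Both lemmas are proved in appendix 1.

## 4 IBP on an ε-cutset

We first show that deviations are rare in every unfolding. We then compare a posterior sample of $G$ with one of $U_t$. The two marginals can differ only through disagreements between the samples that extend around a lasso.

### 4.1 Rare deviations

LEMMA **4.1.** *Let $p>0$ and $w_c=\epsilon_c/p^{d+1}$. If every $w_c\le1/(e\Delta)$, then in any unfolding a set $S$ of cutset nodes deviates with posterior probability at most $\prod_{c\in S}(ew_c)$.* □

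The proof is in appendix 1.

### 4.2 Direct support

THEOREM **4.1 (ε-cutset theorem).** *Let $C$ be a loop-cutset of any network, with $p>0$. Suppose that*

$$\epsilon:=\max_{c\in C}\epsilon_c<\epsilon_0:=\frac{p^{d+1}}{15(d+1)k}.$$

*Then IBP converges, and for every node $X$:*

*(a)* $\;\|BEL^t(X)-BEL^\infty(X)\|_{TV}\le2(\epsilon/\epsilon_0)^{\lfloor t/(2h)\rfloor}$;

*(b)* $\;\mathrm{err}(X)\le2(\epsilon/\epsilon_0)^{g(X)}$;

*(c) summing over all lassos $L$ at $X$,*

$$\mathrm{err}(X)\le\frac{112}{p^4}\sum_L|L|\prod_{c\in C(L)}\frac{22\,\epsilon_c}{p^{d+3}}\prod_{v\in I(L)}\theta_v.\tag{2}$$

□

The theorem is proved in appendix 2. By (b), the condition $\epsilon\le\delta\epsilon_0/2$ guarantees error at most $\delta\le1$ at every node. This is the threshold estimate asked for in [1]. Given $p,d,k$, it does not depend on the number of nodes, the size of the cutset or the domain sizes.

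On the network of (1), with $C$ the root and $X$ the sink, there is one lasso. Bound (2) is then $O(|L|\,\epsilon\,\theta_X\prod_v|P_v(0|0)-P_v(0|1)|)$. In general, (2) shows that the effects seen in (1) persist with many loops and with evidence. A loop's term shrinks with the support of its cutset nodes and with the strengths along it. It vanishes if one of those nodes is observed or one of those strengths is zero.

For large pieces $p$ may be small, and positive tables give a local substitute. Suppose that $p>0$, and that $\eta>0$ is a lower bound on all $P_c(*|a)\ell_c(*)$ and on all table entries of children of cutset nodes. Given all other nodes, a copy of $c$ then deviates with probability at most $\epsilon_c/\eta^{d+1}$. This can replace lemma 4.1 in the proofs of (a) and (b), which therefore also hold with $\eta$ in place of $p$.

### 4.3 Support from prior marginals

The criterion in [1] also allows a non-root node to be supported by its prior marginal. This is weaker than direct support, since the node may simply copy a deviation of an ancestor.

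THEOREM **4.2 (ε-cutset criterion).** *Let $0<\bar p\le\prod_Tp_T$ and $0<\delta\le1$. Suppose that each $c\in C$ either has $\epsilon_c\le\epsilon$ or has prior marginal $P(c\ne*)\le\epsilon$. If*

$$\epsilon\le(\delta\bar p/2)^{\,n^{5n^3}},$$

*then IBP converges and $\mathrm{err}(X)\le\delta$ for every $X$.* □

The proof is in appendix 3. Section 6 shows that a doubly exponential threshold is unavoidable.

## 5 Binary Networks without Evidence

Let all nodes be binary, with no evidence. We use the following quantities.

- For an edge $u\to v$, $\beta(u,v)$ is the largest change in $P_v(1|\cdot)$ caused by flipping $u$.
- $J(u,v)$ is the sum, over directed paths from $u$ to $v$, of the product of $\beta$ along the path. In particular $J(v,v)=1$.
- For distinct parents $u,u'$ of $v$, $s_v(u,u')$ is the largest absolute mixed second difference of $P_v(1|\cdot)$ in $u,u'$.
- $\nu_A=E\bigl[P_A(0|x_{pa(A)})P_A(1|x_{pa(A)})\bigr]$.

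THEOREM **5.1.** *In any binary network without evidence,*

$$\mathrm{err}(X)\le\sum_vJ(v,X)\sum_{\{u,u'\}\subseteq pa(v)}s_v(u,u')\sum_A\nu_A\,J(A,u)\,J(A,u').$$

□

The proof is in appendix 4. At the sink of the single loop only one term survives. It equals (1), so the bound is attained.

## 6 Sharpness

### 6.1 Consistency is needed

Take two binary roots, each with prior $(1-\epsilon,\epsilon)$, and two children that both compute their exclusive or. Observe both children at 1. The roots form a loop-cutset with support $1-\epsilon$, but $p=0$.

Activate the roots first in every iteration. The odds $r$ of value 1 in the $\pi$ messages start at $z=\epsilon/(1-\epsilon)$ and evolve by $r\mapsto z/r$. A root's belief has odds $z/r^2$, so it alternates between $1-\epsilon$ and $\epsilon$. The true posterior is $1/2$. Without a consistency condition, the criterion of [1] therefore fails for every $0<\epsilon<1/2$.

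### 6.2 The threshold

THEOREM **6.1.** *Let $d\ge3$, $k\ge2$ and $0<p\le1/2$. For all but at most one $\epsilon$ in the nonempty interval $(480\epsilon_0,1/2]$, there is a network with parameters $d,k,p,\epsilon$ on which the beliefs do not converge.*

Proof. We embed the instability of the hard-core model [9]. Let $C$ consist of $k$ binary roots with $*=0$, prior $(p,1-p)$ and $\ell=(1,\epsilon/(1-p))$. Give them $d$ common observed children. Each observation has probability $p$ if no root is 1, probability 1 if exactly one is, and probability 0 otherwise. The parameters are as stated.

Activate the roots first in every iteration. The $\pi$ odds start at $\epsilon/p$ and obey

$$r\mapsto(\epsilon/p)\,(p+(k-1)r)^{-(d-1)}.$$

With $y=(k-1)r/p$ and $z=(k-1)\epsilon/p^{d+1}$, this is $y\mapsto z(1+y)^{-(d-1)}$. At its unique fixed point $y^*$ the slope is $-(d-1)y^*/(1+y^*)$. The fixed point is therefore repelling when

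$$z>\frac1{d-2}\Bigl(1+\frac1{d-2}\Bigr)^{d-1}.$$

The right side is at most $4/(d-2)$, while $\epsilon>480\epsilon_0$ gives $z>16/(d+1)\ge4/(d-2)$.

The map is injective, so the orbit converges only if it starts at $y^*$. This requires $(k-1)\epsilon=p(1-p)$. A root's belief is a continuous, strictly monotone function of the bounded quantity $y$, so for every other $\epsilon$ it does not converge. □

### 6.3 The order of the error

THEOREM **6.2.** *Fix any graph, loop-cutset and node $X$ with $g=g(X)<\infty$. For every $0<\epsilon<1$ there are tables and evidence with $p\ge2^{-h}$ and all $\epsilon_c\le\epsilon$, for which the limiting belief of $X$ has error $\epsilon^g/(1+\epsilon^g)$.*

Proof. Choose a lasso $L$ at $X$ with $|C(L)|=g$. Use domains $\{0,1,2\}$ with $*=0$. Set $\ell_v(2)=0$ for all $v$, $\ell_c(1)=\epsilon$ for $c\in C$, and all other evidence values to 1. For binary $x$ and $a$, let $P_v(x|a)=1/2$ if the variables joined to $f_v$ by edges of $L$ are all equal, and 0 otherwise. Put all remaining mass on $x=2$.

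In the posterior, the variables of $L$ are equal to each other and independent of the rest. Hence $\mu(X=1)=\epsilon^g/(1+\epsilon^g)$.

The same reasoning applies in $U_t$ to the component of $o$ in the preimage of $L$. Walks can wind around the cycle, so the number of cutset copies in that component tends to infinity. Thus $BEL^t(X=1)\to0$. □

### 6.4 Prior marginals

THEOREM **6.3.** *For $m\ge3$ there is a binary network with $3m+1$ nodes and $\prod_Tp_T\ge1/9$ such that every cutset node deviates with prior probability $\epsilon=2^{-2^m}$, yet IBP either fails to converge or has error above $0.4$ at some node.*

Proof. Let $P(A_0=1)=\epsilon$. For $1\le i\le m$, let $B_i$ and $B_i'$ be children of $A_{i-1}$ that equal it, and let $A_i=B_i\vee B_i'$. Put $\ell_{A_m}=(1/8,1)$, $C=\{A_0,\dots,A_{m-1}\}$ and $*=0$. Each $A_i$ has posterior probability at most $8\epsilon\le1/32$ of being 1.

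Suppose IBP converges with all $BEL^\infty(A_i=1)\le1/2$. The $\lambda$ ratios stay in $[1,8^{2^m}]$, so the limit satisfies the message equations. Let $\Lambda_i$ be the ratio of $\ell\prod\lambda$ at $A_i=1$ to that at $A_i=0$, and let $\pi'=\pi_{B_i'\to A_i}(1)$.

The belief odds of $A_i$ are at least $\Lambda_i\pi'$, so $\Lambda_i\pi'\le1$. The message from $A_i$ to $B_i$ thus has ratio $\Lambda_i/(1-\pi'+\pi'\Lambda_i)\ge\Lambda_i/2$, and likewise for $B_i'$. Hence $\Lambda_{i-1}/4\ge(\Lambda_i/4)^2$. Since $\Lambda_m=8$, the belief odds of $A_0$ are at least $\epsilon\Lambda_0\ge4$, a contradiction. □

## 7 Related work and conclusions

Weiss [16] analyzed single loops with evidence. Bolt [2] studied the error made at one node by treating its parents as independent, in terms of parental synergies, which are second differences like $s_v$. Theorem 5.1 combines this viewpoint with a directed covariance estimate in the spirit of Föllmer [6]. Dechter and Mateescu [5] proved that zero beliefs are sound. Choi, Chan and Darwiche [4] bounded the divergence caused by deleting edges.

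The closest convergence result known to us is Corollary 4 of Mooij and Kappen [11]. For binary pairwise models with finite couplings, it gives convergence when the fields on a cutset are strong enough. It allows arbitrary initial messages, whereas we use the start described in section 3.

The closest accuracy result is Ihler's bound on the self-avoiding walk tree [7], whose cycle-closing walks are lassos. Its potential strengths are unchanged by single-node factors, so that bound on the dynamic range of the error does not improve as $\epsilon\to0$. The loop series [3] is exact at a given fixed point, but does not show that IBP reaches one. Midha et al. [10] prove both convergence and decay of loop terms for quantum tensor networks, assuming that every tensor is strongly injective. Theorem 4.1 requires support only on a cutset, and allows deterministic tables.

Our proofs adapt known tools: computation trees, a Peierls-type estimate, van den Berg's disagreement percolation [15], Sheffield's cluster swapping [13], and a Metropolis acceptance step. Here the swap takes place between a network and its computation tree, and the obstruction to it is a lasso.

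The paper makes two contributions. It extends the single-loop error formula to a bound for all networks with evidence. It also settles the ε-cutset criterion, with a threshold for direct support that is optimal within a factor of 480. We do not know whether the factor $|L|$ in (2) can be removed. The second exponent in theorem 4.2 is also not determined: it lies between orders $n$ and $n^3\log n$.

## 8 Appendix 1

Proof. [lemma 3.1] Expand the belief recursively. For each message used, create a copy of its sender, and expand the messages from which that message was computed. Omit any $\lambda$ message that has not yet been computed, since it is constant. No $\pi$ message is omitted, so the result is an unfolding. It is singly connected, and the expansion is Pearl's exact computation on it. By induction on time, each update of a message can only enlarge its tree.

Give the root the *stamp* $t+1$, and every other copy the number of the iteration in which it sent its message. Adjacent stamps differ by at most 1, and a copy with stamp at least 2 is complete. This proves the last claim. □

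Proof. [lemma 3.2] The map $\varphi$ sends a piece $T'$ into a piece $T$, and is injective on the neighbors of each node. A tree has no closed non-backtracking walk, so $\varphi$ is injective on $T'$. Thus $T'$ is a tree, and the claims about $d,k,h$ follow. The image contains the non-cutset parents of each of its nodes. Summing out the rest of $T$ in reverse topological order gives $p_T\le p_{T'}$. □

The next two lemmas apply to any network with a loop-cutset. Call two cutset nodes *neighbors* if they touch a common piece. Each has at most $\Delta-1$ neighbors. Let $R$ be a set of pieces and $S$ a set of cutset nodes. A set $D$ of cutset nodes is *attached to $(R,S)$* if $S\subseteq D$ and every component of $D$, under the neighbor relation, meets $S$ or touches a piece of $R$.

LEMMA **8.1.** *Summing over all $D$ attached to $(R,S)$,*

$$\sum_D(e\Delta)^{-|D\setminus S|}\le2^{|R|}e^{|S|}.$$

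Proof. Mark $S$, and mark every other cutset node independently with probability $1/\Delta$. Consider the union of the marked components that meet $S$ or touch $R$. It equals a given attached $D$ with probability at least

$$\Delta^{-|D\setminus S|}(1-1/\Delta)^{(\Delta-1)|D|+k|R|}\ge\Delta^{-|D\setminus S|}e^{-|D|}2^{-|R|},$$

where we used $k\le\Delta/2$. These events are disjoint. □

Let $R[D]$ be the union of the pieces in $R$ and the pieces touched by $D$. Let $E_D$ be the event that, among the cutset nodes touching $R[D]$, exactly those in $D$ deviate. If $S$ deviates, then $E_D$ holds for some $D$ attached to $(R,S)$: take the components of the deviating set that meet $S$ or touch $R$.

LEMMA **8.2.** *Let $F\ge0$ depend only on the nodes of $R[D]$ and their parents. Then*

$$E_\mu[F\,1_{E_D}]\le p^{-|R|-(d+1)|D|}\sum F\prod_{v\in R[D]}P_v\ell_v.$$

*The sum is over assignments to $R[D]$ whose deviating set is $D$, with outside parents set to $*$.*

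Proof. Every edge between $R[D]$ and its complement starts at a cutset node that touches $R[D]$ and is not in $D$. On $E_D$ all such nodes equal $*$. The unnormalized expectation therefore factors as the displayed sum times an outside sum $Z_{out}$.

The assignments in which no node touching $R[D]$ deviates have total weight $Z_{out}\prod_{T\subseteq R[D]}p_T$, and this is at most $Z$. There are at most $|R|+(d+1)|D|$ pieces in the product. □

Proof. [lemma 4.1] By lemma 3.2 we may use the parameters of $G$. Take $R=\emptyset$ and $F=1$. Summing in reverse topological order bounds the sum in lemma 8.2 by $\prod_{c\in D}\epsilon_c$. Hence $\mu(E_D)\le\prod_{c\in D}w_c$. Now sum over $D$ attached to $(\emptyset,S)$, using lemma 8.1. □

## 9 Appendix 2

Let $U$ be a singly connected unfolding of a network $H$, both with $Z>0$. Let $o\in U$ and $X=\varphi(o)$. Extend $\varphi$ to the factor graphs, where it is injective on the neighbors of each vertex. Draw $\sigma$ from the posterior of $H$ and, independently, $\tau$ from that of $U$. A copy $u$ *agrees* if $\tau_u=\sigma_{\varphi(u)}$. Given $\sigma,\tau$, we toss two kinds of independent coins.

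**Edge coins.** For a copy $u$ of a non-cutset node $v$, write $P=P_v$ and

$$x=\sigma_v,\quad a=\sigma_{pa(v)},\quad x'=\tau_u,\quad a'=\tau_{pa(u)}.$$

Declare the soft edge $uf_u$ *open* with probability

$$\omega(a,a';x,x')=\Bigl(1-\frac{P(x'|a)P(x|a')}{P(x|a)P(x'|a')}\Bigr)_+,$$

taken as 0 if the denominator vanishes. Otherwise it is *closed*. It is always closed if $u$ agrees. Multiplied by $P(x|a)P(x'|a')$, the two outcomes have weights

$$W_{open}=\bigl(P(x|a)P(x'|a')-P(x'|a)P(x|a')\bigr)_+,$$

$$W_{closed}=\min\bigl\{P(x|a)P(x'|a'),\,P(x'|a)P(x|a')\bigr\}.$$

By definition 2.4,

$$\sum_{x,x'}W_{open}\le\theta_v.\tag{3}$$

**Pair coins.** For an ordered pair $(u,u')$ of distinct copies of such a $v$, also write $x''=\tau_{u'}$ and $a''=\tau_{pa(u')}$. Put

$$N=P(x|a)P(x'|a')P(x''|a''),\qquad Q=N\,\bigl(1-\omega(a,a';x,x')\bigr)\bigl(1-\omega(a,a'';x,x'')\bigr).$$

Let $\hat N,\hat Q$ be these expressions after the exchanges $a\leftrightarrow a'$ and $x\leftrightarrow x''$. Accept the pair with probability $\min(1,\hat Q/Q)$, taken as 0 if $Q=0$. Call the pair *quiet* if it is accepted and both its soft edges are closed. Multiplied by $N$, this outcome has weight $\min(Q,\hat Q)$.

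As functions of $(x,x',x'')$, both $N$ and $\hat N$ are products of three rows of $P$. They are therefore within total variation distance $3\theta_v$. By (3), each of $N-Q$ and $\hat N-\hat Q$ sums to at most $2\theta_v$. Hence

$$\sum_{x,x',x''}\bigl(N-\min(Q,\hat Q)\bigr)\le7\theta_v.\tag{4}$$

Delete the closed edges and the agreeing variable vertices from the factor graph of $U$. Let $K$ be the component of $o$, which is empty if $o$ agrees.

LEMMA **9.1 (swap).** *The total variation distance between the laws of $\sigma_X$ and $\tau_o$ is at most the probability that one of the following occurs.*

*(F1) $K$ contains a variable vertex that is incomplete relative to $H$.*

*(F2) There are a lasso $L$ at $X$, an edge $b$ of its cycle, and a subtree $Y\subseteq K$ containing $o$ that $\varphi$ maps isomorphically onto $L-b$. Moreover, if $b=vf_v$ is soft, the pair $(u,u')$ of copies of $v$ with $f_u,u'\in Y$ is not quiet.*

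*Event (F2) occurs whenever $\varphi$ is not injective on $K$.*

Proof. Suppose first that $\varphi$ is not injective on $K$. Take a maximal subtree $K_0\ni o$ of $K$ on which it is injective, and an edge $yz$ of $K$ with $y\in K_0$ and $z\notin K_0$. By maximality, $b=\varphi(yz)$ has both ends in $\varphi(K_0)$. By injectivity on the neighbors of $y$, it is not the image of an edge of $K_0$. So $\varphi(K_0)+b$ contains a lasso at $X$ with $b$ on its cycle. If $b$ is soft, then $yz$ is an open edge of the pair, which is therefore not quiet. This gives (F2).

Call an outcome *good* if:

1. all variable vertices of $K$ are complete, and $\varphi$ is injective on $K$;
2. every hard edge with both ends in $\varphi(K)$ is the image of an edge of $K$;
3. every *collision* is quiet, where a collision is a pair $(u,u')$ of distinct copies of a non-cutset node with $f_u,u'\in K$.

If 1 holds and 2 or 3 fails, adding the offending edge to $\varphi(K)$ gives (F2). So every outcome that is not good lies in (F1) or (F2).

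Fix a possible value of $K$ satisfying 1 and 2. Consider the involution that exchanges $\tau_u$ and $\sigma_{\varphi(u)}$ for all variable vertices $u\in K$. We claim that it preserves the probability of obtaining $\sigma$, $\tau$, this $K$, and a good outcome. Up to a constant, that probability is the product of:

- all tables and evidence functions of the two networks;
- indicators that the variable vertices of $K$ disagree, and that variable vertices outside $K$ joined to it by a hard edge agree;
- $\omega$ for each soft edge in $K$, and $1-\omega$ for each soft edge with exactly one end in $K$;
- the acceptance probabilities of the collisions.

The evidence factors and the disagreement indicators are symmetric under the exchange. By 1 and 2, a variable vertex outside $K$ joined to it by a hard edge has its image outside $\varphi(K)$. Both of its values are unchanged, so it still agrees.

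It follows that if $f_u\in K$, the whole parent assignments of $u$ and $\varphi(u)$ are exchanged. If $u$ is also a cutset copy, its own value is exchanged too. If $f_u\notin K$, the parent assignment of $u$ is unchanged. If $f_v\notin\varphi(K)$, the parent assignment of $v$ is unchanged, because a complete copy of a parent in $K$ would bring a copy of $f_v$ into $K$.

The product of the tables of a cutset node and its copies is thus preserved. For a non-cutset node $v$ there are four cases.

- Neither $v$ nor $f_v$ is in $\varphi(K)$. Nothing changes.
- Exactly one of them is. The affected factor is $W_{closed}$, which is invariant under each of $x\leftrightarrow x'$ and $a\leftrightarrow a'$.
- A copy of $vf_v$ is in $K$. The affected factor is $W_{open}$, which is invariant under the two exchanges together.
- There is a collision at $v$. The affected factor is $\min(Q,\hat Q)$, and the involution exchanges $Q$ and $\hat Q$.

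This proves the claim. The involution exchanges $\sigma_X$ and $\tau_o$, so their laws restricted to good outcomes coincide. □

LEMMA **9.2.** *Let $C'$ be a set of cutset copies in $U$, regarded as a loop-cutset of $U$ with parameter $\Delta$. Suppose that for every $S\subseteq C'$ with distinct images, $S$ deviates in $\tau$, and $\varphi(S)$ deviates in $\sigma$, each with probability at most $q^{|S|}$. Then, with probability at most $2(2e\Delta q)^m$, $K$ has a subtree on which $\varphi$ is injective and which contains $o$ and at least $m$ nodes of $C'$.*

Proof. Let $T$ be the piece of $o$. In such a subtree, the $m$ nodes of $C'$ nearest to $o$ form a set attached to $(\{T\},\emptyset)$. By lemma 8.1 there are at most $2(e\Delta)^m$ such sets. Each member disagrees, so it deviates in $\tau$ or its image deviates in $\sigma$. By independence, this has probability at most $(2q)^m$ for a given set. □

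Proof. [theorem 4.1] By lemma 4.1, lemma 9.2 applies with $C'$ the set of all cutset copies and $q=e\epsilon/p^{d+1}$. Since $2e^2<15$, we have $2e\Delta q\le\epsilon/\epsilon_0$.

*(a)* Apply lemma 9.1 to the inclusion of $U=U_t$ in $H=U_s$, where $s\ge t$. There are no lassos, so only (F1) can occur. In that case $K$ joins $o$ to a node at distance at least $t$ in $U_t$.

Among any $h$ consecutive edges of this path in $U_t$, one is directed out of a cutset copy. The corresponding factor graph path passes through that copy, and each copy accounts for at most two edges. So $K$ contains a path from $o$ with at least $\lfloor t/(2h)\rfloor$ cutset copies. By lemma 9.2, the beliefs form a Cauchy sequence with the stated rate.

The same argument applies to the increasing trees of a message. A $\pi$ message is the posterior of the root of its tree. A message $\lambda_{v\to u}$ is the posterior of an added non-cutset root that stands for $u$ and has a uniform prior. The piece of this root has $p_T\ge p/|\mathrm{dom}(u)|$, since at least one value of $u$ gives the rest of the piece weight at least $p$. This single piece changes the bounds only by a constant factor. Hence the messages converge.

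*(b)* Take $H=G$ and $t\ge2n$. Under (F1), $K$ has more than $2n$ vertices, so $\varphi$ is not injective on it. It therefore suffices to bound (F2). The tree $Y$ contains at least $g(X)$ cutset copies. Apply lemma 9.2 and let $t\to\infty$.

*(c)* We bound (F2) for fixed $L$ and $b$. These determine $Y$, if it exists. Let $j=|C(L)|$. For one of the $2^j$ partitions $C(L)=S\cup S'$, the set $S$ deviates in $\sigma$ and the copies of $S'$ in $Y$ deviate in $\tau$. Fix the partition, and identify $S'$ with those copies.

The tree $Y$ has maximum degree at most 3, with at most one vertex of degree 3. Deleting its $j$ cutset vertices leaves at most $j+2$ components. Each lies in one piece, if we assign $f_u$ to the piece of $u$. Let $R'$ be the set of these pieces, and $R$ the set of corresponding pieces of $G$.

Given $\sigma,\tau$, the coin outcomes required by (F2) have probability $F=\prod_{v\in I(L)}F_v$. If $vf_v\ne b$, then $F_v$ is the probability that the copy of $vf_v$ in $Y$ is open. If $vf_v=b$, it is the probability that the pair is not quiet. The function $F$ depends only on the nodes in $R$ and $R'$ and their parents.

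Fix $D$ attached to $(R,S)$ and $D'$ attached to $(R',S')$. Apply lemma 8.2 to $\sigma$ and then to $\tau$. Evaluate the resulting double sum in reverse topological order of $G$, summing over a node and all its copies at once. For all values of the parents:

- each member $c$ of $D$ or $D'$ contributes at most $\epsilon_c$;
- each $v\in I(L)$, with its copies, contributes at most $\theta_v$ by (3), or at most $7\theta_v$ by (4) if $vf_v=b$;
- every other node contributes at most 1.

Summing over $D$ and $D'$ by lemma 8.1 gives at most

$$7\,(2/p)^{2(j+2)}\prod_{c\in C(L)}(ew_c)\prod_{v\in I(L)}\theta_v.$$

Finally, sum over the $2^j$ partitions, the $|L|$ choices of $b$, and all $L$. Since $8e<22$, letting $t\to\infty$ gives (2). □

## 10 Appendix 3

Proof. [theorem 4.2] Since $G$ has a loop, $n\ge3$. Put

$$M=n^{2n^3},\qquad\alpha=n\epsilon/\bar p,\qquad w=(2/\bar p)^{nM}\alpha^{1/M}.$$

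Since $n^{5n^3}\ge3nM^2$, the hypothesis gives $\alpha\le(\delta\bar p/2)^{2nM^2}$. Hence $w\le\delta2^{-nM}$, and

$$15n^2Mw\le\delta/2.\tag{5}$$

Let $U$ be the tree of a belief or of a message. For a message, count the root as incomplete.

*Step 1: new deviations are costly.* Let $T'$ be a piece of $U$ whose nodes are all complete, so that it maps onto a piece $T$ of $G$. A deviating node of $T'$ is a *source* if no deviating node touching $T'$ is a copy of a proper ancestor, in $G$, of its image. We claim that for any fixed values of the outside parents, the sum of $\prod_{T'}P\ell$ over assignments with a source is at most $\alpha$.

It suffices to prove the bound $\epsilon/\bar p$ for a source that is a copy of a given $c$. This is immediate if $\epsilon_c\le\epsilon$. Otherwise, let $A$ consist of $c$ and its ancestors. For each piece $T_1$ of $G$, let $z_{T_1}$ be the sum of $\prod_{v\in T_1\cap A}P_v$ over assignments to $T_1\cap A$, with $c$ deviating and all other cutset nodes of $A$ at $*$.

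Summing out the nodes outside $A$ bounds the sum in question by $z_T$. It also shows that $z_{T_1}\ge p_{T_1}$ for $T_1\ne T$. Thus

$$\epsilon\ge P(c\ne*)\ge\prod_{T_1}z_{T_1}\ge z_T\,\bar p,$$

which proves the claim.

*Step 2: blocks.* Call a cutset copy *deep* if all nodes within distance $n^2$ of it are complete. Since $U$ is a tree, the deep copies form a loop-cutset of $U$. Call the pieces of this cutset *blocks*. Each block is a union of the original pieces.

A cutset copy that is not deep either lies within distance $n^2$ of the root or has stamp at most $n^2+1$. Consider a path in a block that leads away from the root. Its activations go strictly backward in time, so it splits into three segments:

- at most $n^2+1$ nodes near the root;
- a middle segment inside one piece, with at most $n$ nodes;
- at most $n(n^2+1)$ nodes with stamp at most $n^2+1$.

The total is at most $2n^3$, so a block has at most $M$ nodes. For the deep cutset we may therefore use the parameters $d=n-1$, $k=nM$, $h=M$, $p=\bar p^M$ and $\Delta=n^2M$. As before, the added root of a $\lambda$ message costs only a constant factor.

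*Step 3: deep deviations are rare.* Apply lemma 8.2 to the deep cutset, with $R=\emptyset$ and $F=1$. On $E_D$, start from any $c\in D$. While the current node is not a source, move to a deviating copy of a proper ancestor that touches its piece.

There are at most $n-1$ moves, each of distance at most $n$. All pieces visited lie within distance $n^2$ of $c$, so their nodes are complete. They also lie in $R[D]$, because the next node is either not deep, and hence in the same block, or deep, and hence in $D$.

The piece where this process ends can be reached from at most $M$ nodes of $D$. So at least $|D|/M$ of the at most $nM|D|$ pieces in $R[D]$ have only complete nodes and contain a source. There are at most $2^{nM|D|}$ choices for the set of these pieces. Contracting the pieces of $U$ gives a directed tree, so for each choice we can sum piece by piece in reverse topological order. By step 1,

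$$\mu(E_D)\le\bar p^{-nM|D|}\,2^{nM|D|}\,\alpha^{|D|/M}=w^{|D|}.$$

By (5) and lemma 8.1, a set $S$ of deep copies deviates with probability at most $(ew)^{|S|}$.

In $G$ itself, each cutset node deviates with posterior probability at most $\epsilon/\bar p\le\alpha$. Since $|C|\le M$, the bound $(ew)^{|S|}$ holds there for every $S\subseteq C$.

*Step 4: conclusion.* Copies that are deep in $U_t$ remain deep in $U_s$ for $s\ge t$. So lemma 9.2 applies to the deep cutset with $q=ew$, and (5) gives $2e\Delta q\le\delta/2$. The proof of theorem 4.1(a), with blocks in place of pieces, shows that beliefs and messages converge.

Now take $H=G$. For large $t$, every cutset copy within distance $2n$ of $o$ is deep. The tree $Y$ in (F2) then contains a deep copy. Lemma 9.2 with $m=1$ gives $\mathrm{err}(X)\le\delta$. □

## 11 Appendix 4

Proof. [theorem 5.1] Let $F_v$ be the multilinear extension of $P_v(1|\cdot)$, let $m_v=P(v=1)$, and let $b_v=BEL(v=1)$. All $\lambda$ messages are constant, so $b_v=F_v(b_{pa(v)})$ from the first iteration on. Since $m_v=E\,F_v(x_{pa(v)})$,

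$$|b_v-m_v|\le\sum_{u\in pa(v)}\beta(u,v)|b_u-m_u|+\bigl|E\,F_v(x_{pa(v)})-F_v(m_{pa(v)})\bigr|.\tag{6}$$

Number the parents $u_1,\dots,u_r$, and replace their values by their means one at a time. The last difference in (6) becomes $\sum_i\mathrm{Cov}(x_{u_i},H_i)$. Here $H_i$ is $\partial_iF_v$, evaluated at $x_{u_j}$ for $j<i$ and at $m_{u_j}$ for $j>i$. Flipping $x_{u_j}$ changes $H_i$ by at most $s_v(u_j,u_i)$.

Reveal the nodes in topological order. For any function $H$, the martingale increment at node $A$ is

$$\bigl(x_A-P_A(1|x_{pa(A)})\bigr)\,\nabla_AH,$$

where $\nabla_AH$ is the difference between the expectations of $H$ for $x_A=1$ and $x_A=0$, given the earlier nodes.

Couple the two continuations using a common uniform variable at each later node. By induction, they differ at $u$ with probability at most $J(A,u)$. Therefore

$$|\nabla_Ax_{u_i}|\le J(A,u_i),\qquad|\nabla_AH_i|\le\sum_{j<i}s_v(u_j,u_i)J(A,u_j).$$

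Increments at different nodes are orthogonal, so

$$|\mathrm{Cov}(x_{u_i},H_i)|\le\sum_{j<i}s_v(u_j,u_i)\sum_A\nu_AJ(A,u_i)J(A,u_j).$$

Substituting this into (6) and iterating along directed paths proves the theorem. □
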